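\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\reals{\mathbb{R}}
\def\rats{\mathbb{Q}}
\def\nats{\mathbb{N}}
\def\C{{\cal C}}
\def\F{{\cal F}}
\def\N{{\cal N}}
\def\T{{\cal T}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Baire classes of value functions in convex stochastic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows how irregular the value function of a convex stochastic program can be when no recession condition is imposed. If the decisions have dimensions $n_0,\ldots,n_T\ge1$, the value function is always obtained from continuous functions by finitely many iterated pointwise limits, and an absolute constant times $\prod_{t<T}(1+\lceil n_t/2\rceil)$ limits suffice. There are problems with one random linear constraint that need more than $2\prod_{t<T}(1+\lfloor n_t/2\rfloor)$. For decisions of fixed dimension, the worst case grows exponentially with the horizon, and for even dimensions it is determined up to an absolute constant. Exponential growth also occurs for the set of superhedgeable claims in arbitrage-free markets with eight assets and polyhedral trading cones.
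\end{abstract}

\section{Introduction}

Fix a filtered probability space $(\Omega,\F,(\F_t)_{t=0}^T,P)$ and positive integers $n_0,\ldots,n_T$ and $m$. Let $\N$ consist of the processes $x$ with $x_t\in L^0(\Omega,\F_t,P;\reals^{n_t})$. We study the {\em value function}
\begin{equation}\label{p}
\varphi(u)=\inf_{x\in\N}Ef(x(\omega),u(\omega),\omega),\qquad u\in L^0:=L^0(\Omega,\F,P;\reals^m),
\end{equation}
where $f$ is a convex normal integrand. An expectation is $+\infty$ when the positive part is not integrable. If $f$ is the indicator function $\delta_C$ of a measurable closed convex-valued mapping $C$, then $\varphi$ is the indicator function of
\begin{equation}\label{c}
\C=\{u\in L^0\,|\,\exists x\in\N:\ (x,u)\in C\text{ a.s.}\}.
\end{equation}
In financial models, $\C$ consists of the claims that can be superhedged for free.

The duality theory of Pennanen~\cite{pen} gives exact formulas for $\varphi$ when $\varphi$ is proper and lower semicontinuous on $L^p$. By \cite[Theorem~8]{pen}, $\C\cap L^p$ is closed provided that the adapted recession directions $\{x\in\N\,|\,(x,0)\in C^\infty\text{ a.s.}\}$ form a linear space. Pennanen and Perkki\"o~\cite{pp12} extended this to integrands with an integrable lower bound. The lower bound was later relaxed \cite{per,pp22}, while a linearity condition was retained. Some condition is needed, since $\C$ may fail to be closed even in an arbitrage-free market with transaction costs; see Schachermayer~\cite{sch}, Grigoriev~\cite{gri} and Jacka, Berkaoui and Warren~\cite{jbw}. These examples leave open how much regularity survives when the condition is dropped.

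The natural scale for this question is that of Baire. A $[-\infty,\infty]$-valued function on a metric space has {\em class} $0$ if it is continuous, and class $k+1$ if it is the pointwise limit of a sequence of functions of class $k$. Lower semicontinuous functions have class $1$. Equip $L^0$ with convergence in probability, and let $\kappa(n_0,\ldots,n_T)$ be the least $k$ such that all value functions with the given decision dimensions have class $k$. We prove that
\begin{equation}\label{main}
2\prod_{t=0}^{T-1}\bigl(1+\lfloor n_t/2\rfloor\bigr)\ <\ \kappa(n_0,\ldots,n_T)\ \le\ \kappa_0\prod_{t=0}^{T-1}\bigl(1+\lceil n_t/2\rceil\bigr),
\end{equation}
where $\kappa_0$ is an absolute constant. The upper bound needs no further assumptions on $f$ or on the probability space. The lower bound is seen on constant parameters $u\in\reals^2$, so both bounds hold on every $L^p$ as well. The two products coincide when $n_0,\ldots,n_{T-1}$ are even. For odd dimensions we obtain exponential growth in $T$, but not its exact rate.

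Thus, \cite[Theorem~8]{pen} has an unconditional counterpart: $\C$ is always a Borel set of finite class. This is all that can be said in general, because every Borel subset of the real line of finite class is the trace of some $\C$ on a parabola. Moreover, an exact formula for $\varphi$ built from lower semicontinuous functions by countable suprema and infima must in general have exponentially many levels. The same happens in the market model of \cite[Section~4]{pen}, even in the presence of a strictly positive consistent price system.

Finiteness in \eqref{main} depends on convexity. The value functions of general dynamic programming are only lower semianalytic; see Bertsekas and Shreve~\cite{bs}. Linear images of finite-dimensional convex Borel sets are Borel, by the Arsenin--Kunugui theorem \cite[Theorem~18.18]{kec}, but a single projection can raise the class arbitrarily. Holick\'y and Keleti~\cite{hk} found a similar effect for sets of extreme points. One therefore cannot simply track the classes of the cost-to-go functions.

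Instead, we compute these functions by repeatedly restricting the problem to an affine set containing its domain. This is the idea of facial reduction, due to Borwein and Wolkowicz~\cite{bw}. The factor $1/2$ in \eqref{main} comes from the fact that a convex set has only countably many facets, so that all restrictions of codimension one can be prepared at once. In the other direction, two variables suffice to store a real number as an extreme point, after which convexity no longer limits what can be done with it. We combine this with the recursive subdivision of a computation used by Savitch~\cite{sav} and by Stockmeyer and Meyer~\cite{sm}.

Section~\ref{sec:bc} bounds the cost of some elementary operations on normal integrands, and Section~\ref{sec:ub} proves the upper bound. The lower bound is proved in Section~\ref{sec:sp} and carried over to market models in Section~\ref{sec:mf}.

\section{Baire classes of integrands}\label{sec:bc}

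As usual, $\Sigma^0_1$ denotes the open sets, $\Pi^0_k$ the complements of $\Sigma^0_k$-sets and $\Sigma^0_{k+1}$ the countable unions of $\Pi^0_k$-sets. Under a function of class $k$, preimages of open sets are in $\Sigma^0_{k+1}$. On the real line, $\Pi^0_k\not\subset\Sigma^0_k$ for every $k$. See \cite[Sections~22 and~24]{kec} for these facts.

We need the same scale for random variables that depend on $u$. A mapping $a$ from $L^0$ to the $[-\infty,\infty]$-valued random variables has class $0$ if it is continuous in probability. It has class $k+1$ if there are mappings $a^\nu$ of class $k$ such that $a^\nu(u)\to a(u)$ in probability for every $u$. The following rules are immediate by induction.
\begin{itemize}
\item[(R1)] If $a_1,\ldots,a_l$ have class $k$ and $\theta:[-\infty,\infty]^l\to[-\infty,\infty]$ has class $j$, then $\theta(a_1,\ldots,a_l)$ has class $k+j$.
\item[(R2)] Countable suprema and infima of mappings of class $k$ have class $k+1$.
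\item[(R3)] If $a$ has class $k$ and $\nu\in\nats$, then $E_t\min\{a^+,\nu\}$ and the real function $E\min\{a^+,\nu\}$ have class $k$.
\end{itemize}
Here $E_t$ is the conditional expectation given $\F_t$, and $\nats=\{1,2,\ldots\}$.

In this section and the next, an {\em integrand} is a $[0,\infty]$-valued convex normal integrand on some $\reals^\ell$, possibly identically $+\infty$. An {\em affine set} is a measurable mapping with affine or empty values, and $\dim\emptyset=-\infty$. Both may depend on $u$. We suppress $u$ and $\omega$ from the notation and use the measurability results of \cite[Chapter~14]{rw} freely. Every integrand $q$ has an a.s.\ unique $\F_t$-measurable integrand $E_tq$ such that $(E_tq)(\xi)=E_t[q(\xi)]$ for all $\F_t$-measurable $\xi$; see Bismut~\cite{bis} or \cite{pp22}.

An integrand $q$ is the supremum of the Lipschitz functions $\min\{q^\nu,\nu\}$, where
\[
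q^\nu(z)=\inf_{x\in\reals^\ell}\{q(x)+\nu|x-z|\},\qquad\nu\in\nats.
\]
We say that $q$ has class $k$ if $u\mapsto q^\nu(z)$ has class $k$ for all $\nu\in\nats$ and $z\in\rats^\ell$. An affine set $A$ has class $k$ if $\delta_A$ does, that is, if all $\dist(z,A)$ with $z\in\rats^\ell$ do.

Three constructions will be used. First, for an integrand $q$ on $\reals^\ell\times\reals^l$, let $\pi q$ be the lower semicontinuous hull of $x\mapsto\inf_yq(x,y)$. Second, for an affine set $A$, an integrand $q$ and a point $z\in\rats^\ell$, let
\[
H_z(A,q)=\{x\in A\,|\,(z-\pr_Qz)\cdot(x-\pr_Qz)=0\},\qquad Q=\cl\dom q.
\]
Here $\pr_Q$ is the Euclidean projection, with $\pr_\emptyset z:=z$. Third, for an affine set $B$ and a countable family $\T$ of pairs $(H,q)$ of an affine set and an integrand, let
\[
\T[B]=\delta_B+\sup\{q\,|\,(H,q)\in\T,\ B\subset H\}.
\]
The inclusion is tested for each $\omega$, and an empty supremum is $0$. The index set of $\T$ does not depend on $u$ or $\omega$.

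\begin{lemma}\label{ops}
There is an absolute constant $c\in\nats$ with the following properties. If $f\ge0$, then $f(\cdot,u)$ has class $c$. If $q$, $A$, $B$ and all entries of $\T$ have class $k$, then
\[
E_tq,\quad\pi q,\quad\aff\dom q,\quad H_z(A,q),\quad A\cap(B\times\reals^l),\quad\T[B]
\]
have class $k+c$, whenever the dimensions match.
\end{lemma}

\begin{proof}
We express each object through (R1)--(R3) with a depth of nesting that does not depend on the dimension. Indicators of inequalities have class $1$. So do continuous functions of any finite number of real arguments, when extended by a constant to infinite arguments. Thus arithmetic operations and the separate treatment of empty sets have bounded cost.

If $q=\sup_je_j$ for nonnegative continuous functions $e_j$, then
\begin{equation}\label{sup}
q^\nu(z)=\sup_{J\in\nats}\inf_{x\in\rats^\ell}\Bigl\{\max_{j\le J}e_j(x)+\nu|x-z|\Bigr\},
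\end{equation}
because the functions in braces are continuous, increase with $J$ and have compact lower level sets. This applies to $f(\cdot,u)=\sup_\nu\min\{f^\nu(\cdot,u),\nu\}$, where $f^\nu$ is the envelope in $(x,u)$ jointly, so that each term is continuous in $u$. It also applies to $E_tq=\sup_\nu E_t\min\{q^\nu,\nu\}$, where each term is extended from $\rats^\ell$ by Lipschitz continuity.

Next, $(\pi q)^\nu(z)=\inf_{y\in\rats^l}q^\nu(z,y)$, and $Q=\cl\dom q$ satisfies $\dist(z,Q)=\inf_\nu q^\nu(z)/\nu$. Where $Q\ne\emptyset$, we have $\pr_Qz=z-\frac12\nabla\dist^2(z,Q)$, which is a limit of difference quotients at rational points. The points $\pr_Qz$ with $z\in\rats^\ell$ are dense in $Q$. The distance to $\aff Q$ is therefore the infimum of the distances to their rational affine combinations.

The remaining three cases follow from \eqref{sup}. The indicator of $A$ is the supremum of the functions $\nu\min\{\dist(\cdot,A),1\}$, and an intersection corresponds to a maximum of indicators. The equation in $H_z(A,q)$ is represented by the functions $x\mapsto\nu|(z-\pr_Qz)\cdot(x-\pr_Qz)|$. For $\T[B]$ we use the functions $1_{\{B\subset H\}}\min\{q^\nu,\nu\}$, noting that $B\subset H$ if and only if $\dist(z,H)\le\dist(z,B)$ for all $z\in\rats^\ell$.
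\end{proof}

\section{An upper bound}\label{sec:ub}

Until Theorem~\ref{thm:ub}, we assume that $f\ge0$. Put $\F_{T+1}=\F$ and $\ell_t=n_0+\cdots+n_{t-1}$, with $\ell_0=0$. For each $u$, define cost-to-go mappings on random vectors by the usual recursion
\[
g_{T+1}(\xi)=f(\xi,u),\qquad h_t(\xi)=E_tg_{t+1}(\xi),\qquad g_t(\xi)=\essinf_{x_t\in L^0(\F_t;\reals^{n_t})}h_t(\xi,x_t).
\]
The arguments of $h_t$ and $g_t$ are $\F_t$-measurable, with values in $\reals^{\ell_{t+1}}$ and $\reals^{\ell_t}$, respectively. By backward induction, these mappings are local: their values at two arguments agree a.s.\ where the arguments agree. An essential infimum is the infimum of a countable subfamily, so pasting gives, for any $\varepsilon>0$, an $x_t$ with $h_t(\xi,x_t)\le g_t(\xi)+\varepsilon$. Hence
\begin{equation}\label{dp}
\varphi(u)=Eg_0.
\end{equation}

The mappings $g_t$ and $h_t$ need not be given by normal integrands, so we compare them with integrands from both sides. Let $g$ be $g_t$ or $h_t$, and let $q$ and $H$ be an $\F_t$-measurable integrand and affine set. We say that $q$ {\em minorizes $g$ on $H$} if
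\[
q(\xi)\le g(\xi)\quad\text{a.s.\ on }\{\xi\in H\}
\]
for every $\F_t$-measurable $\xi$. We say that $q$ is {\em tight for $g$} on an event $\Omega'\in\F_t$ if
\[
g(\xi)\le q(\xi)\quad\text{a.s.\ on }\Omega'\cap\{\xi\in\ri\dom q\}
\]
for every $\F_t$-measurable $\xi$. Such statements are understood to hold for each $u$.

\begin{lemma}\label{proj}
If $q$ minorizes $h_t$ on $H\times\reals^{n_t}$, then $\pi q$ minorizes $g_t$ on $H$. If $q$ is tight for $h_t$ on $\Omega'$, then $\pi q$ is tight for $g_t$ on $\Omega'$.
\end{lemma}

\begin{proof}
The first claim holds because $(\pi q)(\xi)\le q(\xi,x_t)$ for all $x_t$. By Theorems~6.6 and~7.4 of \cite{roc}, $\ri\dom\pi q$ is the projection of $\ri\dom q$, and taking the lower semicontinuous hull has no effect there. By the line segment principle \cite[Theorem~6.1]{roc} and convexity,
\[
(\pi q)(\xi)=\inf\{q(\xi,y)\,|\,(\xi,y)\in\ri\dom q\}\quad\text{on }\{\xi\in\ri\dom\pi q\}.
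\]
Since $q$ is continuous on $\ri\dom q$, it suffices to let $y$ range over the projections of rational points on $\{y\,|\,(\xi,y)\in\aff\dom q\}$. These are countably many $\F_t$-measurable vectors. Each satisfies $g_t(\xi)\le h_t(\xi,y)\le q(\xi,y)$ a.s.\ on $\Omega'\cap\{(\xi,y)\in\ri\dom q\}$.
\end{proof}

The next definition describes what is passed from one period to the previous one. Let $A\subset\reals^{\ell_t}$ be an $\F_t$-measurable affine set. A {\em table for $A$ at time $t$} is a countable family $\T$ of $\F_t$-measurable pairs $(H,q)$ such that
\begin{itemize}
\item[(T1)] $q$ minorizes $g_t$ on $H$ for every $(H,q)\in\T$;
\item[(T2)] for every $\F_t$-measurable affine set $B\subset A$, the integrand $\T[B]$ is tight for $g_t$ on the event $\{\dim\dom\T[B]=\dim B\ge\dim A-1\}$.
\end{itemize}
A table serves all hyperplanes of $A$ at once. At time $T+1$, we always use the table consisting of the single pair $(\reals^{\ell_{T+1}},f(\cdot,u))$.

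Consulting a table twice gives either a tight minorant or a loss of two dimensions.

\begin{lemma}\label{step}
Let $B\subset A\subset\reals^{\ell_{t+1}}$ be $\F_t$-measurable affine sets, and let $\T$ be a table for $A$ at time $t+1$. Define
\[
\Phi(\T,B)=E_t(\T[B']),\qquad\text{where }B'=\aff\dom E_t(\T[B]).
\]
Then $q=\Phi(\T,B)$ has its domain in $B$ and minorizes $h_t$ on $B$. It is tight for $h_t$ on $\{\dim\dom q\ge\dim A-1\}$, and on all of $\Omega$ if $t=T$.
\end{lemma}

\begin{proof}
Since $B$ and $B'$ are $\F_t$-measurable, $\dom q\subset B'\subset B$. By (T1), $E_t(\T[B])$ minorizes $h_t$ on $B$, so $h_t(\xi)=\infty$ on $\{\xi\in B\setminus B'\}$. For the same reason, $q$ minorizes $h_t$ on $B'$, and hence on $B$. If $t=T$, tightness follows from $\T[B']\ge f(\cdot,u)$.

For general $t$, consider the $\F_t$-measurable event on which $\dom q\ne\emptyset$ and $\dim\dom q\ge\dim A-1$. There $\aff\dom q=B'$. Indeed, this is the definition of $B'$ where $B'=B$, and elsewhere $\dim B'\le\dim A-1$.

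The points $\pr_{B'}z$ with rational $z$ are $\F_t$-measurable and dense in $B'$. Almost surely, those in $\dom q$ also lie in $\dom\T[B']$, since a nonnegative variable is finite where its conditional expectation is. By convexity, $\dom\T[B']$ then spans $B'$ and $\ri\dom q\subset\ri\dom\T[B']$. On the part of our event where $\xi\in\ri\dom q$, (T2) gives $g_{t+1}(\xi)\le\T[B'](\xi)$. Applying $E_t$ finishes the proof.
\end{proof}

Define $r_T=1$ and $r_t=1+\lceil n_t/2\rceil$ for $t<T$, and let
\[
R_{T+1}=c,\qquad R_t=r_t(R_{t+1}+16c).
\]

\begin{lemma}\label{table}
Every $\F_t$-measurable affine set $A\subset\reals^{\ell_t}$ of class $k$ has a table at time $t$ whose entries have class $k+R_t$.
\end{lemma}

\begin{proof}
The claim holds at time $T+1$ by Lemma~\ref{ops}. Assume it at time $t+1$ and write $r=r_t$.

{\em Construction.} The {\em main chain} starts from $A_1=A\times\reals^{n_t}$. For $i=1,\ldots,r$, let $\T_i$ be a table for $A_i$ at time $t+1$ given by the induction hypothesis, and set
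\[
q_i=\Phi(\T_i,A_i),\qquad A_{i+1}=\aff\dom q_i.
\]
For each $i\le r$ and $z\in\rats^{\ell_t}$, we also form a {\em side chain}. It starts from
\[
H=H_z(A,\pi q_i),\qquad A_i'=A_i,\qquad q_i'=\Phi\bigl(\T_i,A_i\cap(H\times\reals^{n_t})\bigr).
\]
Note that the table $\T_i$ is reused here. For $j=i+1,\ldots,r$, set $A_j'=\aff\dom q_{j-1}'$, take a table $\T_j'$ for $A_j'$ from the induction hypothesis, and let $q_j'=\Phi(\T_j',A_j')$. The family $\T$ consists of the pairs $(A,\pi q_i)$ from the main chain and the pairs $(H,\pi q_j')$ from all side chains.

{\em Classes.} By Lemma~\ref{ops}, $A_1$ has class $k+c$ and the operation $\Phi$ costs $5c$. Each step of a chain thus costs at most $R_{t+1}+6c$. The passage from $q_i$ to $q_i'$ costs $8c$, and the final application of $\pi$ costs $c$. Every entry therefore has class $k+r(R_{t+1}+6c)+10c\le k+R_t$.

{\em Proof of} (T1). Work on the event where $\xi\in A_1$ and $h_t(\xi)<\infty$. Lemma~\ref{step} gives, successively, $\xi\in A_i$ and $q_i(\xi)\le h_t(\xi)$ for all $i$. If also $\xi\in H\times\reals^{n_t}$, it gives $q_j'(\xi)\le h_t(\xi)$ along the corresponding side chain. Now apply Lemma~\ref{proj}.

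{\em Proof of} (T2). Say that $q_i$ {\em succeeds} at $\omega$ if $t=T$ or $\dim\dom q_i\ge\dim A_i-1$, and likewise for $q_j'$ and $A_j'$. By Lemmas~\ref{proj} and~\ref{step}, $\pi q_i$ is tight for $g_t$ where $q_i$ succeeds, and the same holds in the side chains.

Let $B\subset A$ be given, and take an $\omega$ in the event of (T2) with $B\ne\emptyset$. The set $G=\ri\dom\T[B]$ is nonempty and open in $B$. We claim that there is an entry $(\bar H,\pi q)\in\T$ such that
\begin{equation}\label{good}
B\subset\bar H,\qquad q\text{ succeeds},\qquad G\subset\ri\dom\pi q.
\end{equation}
This implies (T2), since for each of the countably many entries, \eqref{good} defines an event in $\F_t$ on which $g_t(\xi)\le(\pi q)(\xi)\le\T[B](\xi)$ a.s.\ whenever $\xi\in G$.

Every entry with $B\subset\bar H$ satisfies $\pi q\le\T[B]$, and therefore
\begin{equation}\label{big}
G\subset\dom\pi q,\qquad\dim\dom q\ge\dim A-1.
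\end{equation}
If $q_1,\ldots,q_r$ all failed, we would have $t<T$ and
\begin{equation}\label{count}
\dim\dom q_r\le\dim A+n_t-2r\le\dim A-2,
\end{equation}
contrary to \eqref{big}. Let $q_i$ be the first one to succeed, and put $Q=\cl\dom\pi q_i\subset A$. If $G$ meets $\ri Q$, then $G\subset\ri Q$ by the line segment principle, and \eqref{good} holds for $(A,\pi q_i)$.

Otherwise, $G$ lies in a supporting hyperplane of $Q$ that does not contain $Q$, by \cite[Theorem~11.6]{roc}. Its intersection with $A$ is a proper affine subset of $A$ containing $B$, so it equals $B$. Let $e$ be an outer normal to $Q$ along $B$ that is parallel to $A$. The points
\[
z=x+se+w,\qquad x\in G,\quad s>0,\quad w\perp(A-A),
\]
form a nonempty open subset of $\reals^{\ell_t}$. They satisfy $\pr_Qz=x$ and $H_z(A,\pi q_i)=B$. Choosing a rational such $z$, we find a side chain that starts at $i$ and has $H=B$.

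Since $q_1,\ldots,q_{i-1}$ failed, the failure of all of $q_i',\ldots,q_r'$ would give \eqref{count} for $q_r'$, again contrary to \eqref{big}. So some $q_j'$ succeeds. We have $G\subset\dom\pi q_j'\subset B$, and $G$ is open in $B$. Thus \eqref{good} holds for $(H,\pi q_j')$.
\end{proof}

\begin{theorem}\label{thm:ub}
There is an absolute constant $\kappa_0$ such that, for every convex normal integrand $f$, the value function \eqref{p} has class
\[
\kappa_0\prod_{t=0}^{T-1}\bigl(1+\lceil n_t/2\rceil\bigr)
\]
on $L^0$, and hence on $L^p$ for every $p\in[1,\infty]$. In particular, every set of the form \eqref{c} is Borel of finite class.
\end{theorem}

\begin{proof}
Assume first that $f\ge0$, and apply Lemma~\ref{table} at time $0$ to the one-point space $A=\reals^0$. The random variable $\T[A]$ is the supremum of countably many variables obtained from the entries, and it has class $R_0+c$ by Lemma~\ref{ops}. It is at most $g_0$ by (T1), and at least $g_0$ where it is finite by (T2). Thus $g_0=\T[A]$. By \eqref{dp} and (R3), $\varphi=\lim_\nu E\min\{g_0,\nu\}$ has class $R_0+c+1$.

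For general $f$, monotone convergence shows that $\varphi$ is the decreasing limit of the value functions of $\max\{f,-\nu\}$. It therefore has class $R_0+c+2$. Finally, $R_T=17c$, and $r_t\ge2$ gives $R_t+32c\le r_t(R_{t+1}+32c)$ for $t<T$. We may take $\kappa_0=49c$.
\end{proof}

One use of lower semicontinuity in \cite[Section~2]{pen} is to obtain continuity inside the domain. By a standard category argument, Borel measurability is enough for this.

\begin{corollary}
Let $p\in[1,\infty)$, and assume that $\varphi$ is finite at a point $\bar u$ in the algebraic interior of $\dom\varphi\cap L^p$. Then $\varphi$ is continuous on $L^p$ at $\bar u$, and $\varphi(\bar u)=\max_{y\in(L^p)^*}\{\langle\bar u,y\rangle-\varphi^*(y)\}$.
\end{corollary}

\begin{proof}
The sets $W_\nu=\{u\in L^p\,|\,\varphi(\bar u\pm u/\nu)\le\nu\}$ are convex, symmetric and Borel, and they cover $L^p$. One of them is nonmeager, so $2W_\nu=W_\nu-W_\nu$ is a neighborhood of the origin by Pettis' theorem \cite[Theorem~9.9]{kec}. A convex function that is finite at a point and bounded above near it is continuous and subdifferentiable there.
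\end{proof}

\begin{remark}
The product in Theorem~\ref{thm:ub} is caused by constraints. If $f\ge0$ and $Ef(z,u)<\infty$ for all constant $z$ and all $u\in L^p$, then the integrands $q_{T+1}=f(\cdot,u)$ and $q_t=\pi E_tq_{t+1}$ are a.s.\ finite everywhere. By Lemma~\ref{proj} they coincide with $g_t$, so $\varphi$ has class $(2T+3)c+1$ on $L^p$.
\end{remark}

\section{Examples from stochastic programming}\label{sec:sp}

We identify points of $\reals^m$ with constant elements of $L^0$ and write
\[
\gamma(s)=(s,s^2),\qquad s\in\reals.
\]
The first two examples use classical constructions. They show that Theorem~\ref{thm:ub} needs convexity, and that convexity alone does not control the class of a projection.

\begin{example}[Nonconvex constraints]
Every analytic set $S\subset\reals$ is the projection of an intersection of open sets $O_k\subset\reals^2$; see \cite[Section~14]{kec}. Let $\Omega=\nats$, with all points of positive probability. Take $T=1$, let $\F_0$ be trivial and $\F_1=\F=2^\nats$, and define the closed sets
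\[
C(k)=\bigl\{(x_0,x_1,u)\in\reals^3\,\big|\,x_1\min\{1,\dist((u,x_0),\reals^2\setminus O_k)\}\ge1\bigr\}.
\]
Then $\C\cap\reals=S$, so $\C$ need not be Borel.
\end{example}

\begin{example}[Convex Borel sets]
Every Borel set $S\subset\reals$ is the one-to-one projection of a $\Pi^0_2$-set $\Gamma\subset\reals^2$; see \cite[Theorem~13.7]{kec}. The set
\[
\{(v,x)\in\reals^2\times\reals\,|\,v_2>v_1^2\}\cup\{(\gamma(s),x)\,|\,(s,x)\in\Gamma\}
\]
is convex and belongs to $\Pi^0_2$. Its projection on $\reals^2$ meets the parabola in $\gamma(S)$, whose class is arbitrary.
\end{example}

We now turn to the lower bound. Call $\psi:\reals\to\reals$ a {\em link} if preimages of open sets under $\psi$ are in $\Sigma^0_3$. Sets of finite class can be described by composing links.

\begin{lemma}\label{factor}
For $N\in\nats$ and every $\Pi^0_{2N+1}$-set $S\subset\reals$, there are links $\psi_1,\ldots,\psi_N$ such that $S=(\psi_N\circ\cdots\circ\psi_1)^{-1}(1)$.
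\end{lemma}

\begin{proof}
The set $S$ is obtained from countably many $\Sigma^0_2$-sets $S_1,S_2,\ldots$ by $2N-1$ alternating countable intersections and unions, the first and the last being intersections. Define
\[
\psi_1=\sum_{i=1}^\infty2\cdot3^{-i}\,1_{S_i}.
\]
The preimage of an open set is a countable union of finite intersections of sets $S_i$ and their complements, so $\psi_1$ is a link. If $N=1$, then $S=\bigcap_iS_i=\psi_1^{-1}(1)$.

If $N>1$, write $S_i=\psi_1^{-1}(\Delta_i)$, where $\Delta_i$ consists of the points of the Cantor set whose $i$th digit is $2$. Apply the same $2N-1$ operations to the closed sets $\Delta_i$. The result is a $\Pi^0_{2N-1}$-set $S'$ with $S=\psi_1^{-1}(S')$, and the claim follows by induction.
\end{proof}

On the parabola, one scalar recourse variable is enough to verify the value of a link.

\begin{lemma}\label{link}
For every link $\psi$ there are closed convex sets $K_k\subset\reals^2\times\reals^2\times\reals$, $k\in\nats$, such that for all $s\in\reals$ and $w\in\reals^2$,
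\[
w=\gamma(\psi(s))\iff\forall k\ \exists\beta\in\reals:\ (\gamma(s),w,\beta)\in K_k.
\]
\end{lemma}

\begin{proof}
For each closed half-plane $W$ with rational coefficients, write the set $\{s\,|\,\gamma(\psi(s))\in\operatorname{int}W\}$ as a countable union of $\Pi^0_2$-sets $G$. Enumerate all resulting pairs as $(G_k,W_k)$. Then $w=\gamma(\psi(s))$ if and only if, for every $k$,
\begin{equation}\label{or}
s\notin G_k\quad\text{or}\quad w\in W_k.
\end{equation}

Fix $k$, write $\reals\setminus G_k=\bigcup_iF_i$ with $F_i$ closed, and put $\eta=\sum_i2^{-i}1_{F_i}$. This function is upper semicontinuous, takes values in $[0,1]$ and vanishes exactly on $G_k$. Let $\hat\eta$ be the infimum of all affine functions $a$ on $\reals^2$ with $a\circ\gamma\ge\eta$. It is concave and upper semicontinuous, with values in $[0,1]$ on the convex hull $V=\{v\,|\,v_2\ge v_1^2\}$ of the parabola. Moreover, $\hat\eta\circ\gamma=\eta$. Indeed, for any $s_0$ and $\varepsilon>0$, the polynomial $\eta(s_0)+\varepsilon+L(s-s_0)^2$ majorizes $\eta$ for large $L$, and it has the form $a\circ\gamma$. Define
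\[
K_k=\bigl\{(v,w,\beta)\,\big|\,v\in V,\ \beta\ge0,\ \dist(w,W_k)\le\sqrt{\beta\hat\eta(v)}\bigr\}.
\]
This set is closed and convex, because the geometric mean is continuous, concave and nondecreasing. For $v=\gamma(s)$, a suitable $\beta$ exists exactly when \eqref{or} holds.
\end{proof}

\begin{theorem}\label{thm:lb}
Let $n_0,\ldots,n_T\ge1$ and $N=\prod_{t<T}(1+\lfloor n_t/2\rfloor)$. For every $\Pi^0_{2N+1}$-set $S\subset\reals$, there are a countable filtered probability space and a mapping $C$, with $m=2$ and with each $C(\omega)$ given by one linear inequality, such that
\[
S=\{s\in\reals\,|\,\gamma(s)\in\C\}.
\]
In particular, $\varphi=\delta_\C$ need not have class $2N$, even on $\reals^2$.
\end{theorem}

\begin{proof}
Take $\psi_1,\ldots,\psi_N$ from Lemma~\ref{factor}, and let $K^l_k$ be the sets of Lemma~\ref{link} for $\psi_l$. Write each of them as
\[
K^l_k=\{y\in\reals^5\,|\,a^l_{k,j}\cdot y\le b^l_{k,j}\ \ \forall j\in\nats\}.
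\]
Put $\rho_t=1+\lfloor n_t/2\rfloor$ and $N_t=\rho_t\cdots\rho_{T-1}$, so that $N_0=N$ and $N_T=1$. The scenarios are
\[
\omega=(i_0,\ldots,i_{T-1},k,j),\qquad i_t\in\{1,\ldots,\rho_t\},\quad k,j\in\nats,
\]
each with positive probability. For $t<T$, $\F_t$ is generated by $i_0,\ldots,i_{t-1}$, while $\F_T$ is generated by all coordinates except $j$.

At time $t$ there are a {\em source} $v_t\in\reals^2$, a {\em target} $w_t\in\reals^2$ and a counter $l_t$. Initially, $(v_0,w_0,l_0)=(u,\gamma(1),0)$. For $t<T$, the first $2\rho_t-2$ coordinates of $x_t$ are read as points $z_t^1,\ldots,z_t^{\rho_t-1}\in\reals^2$. Set $z_t^0=v_t$, $z_t^{\rho_t}=w_t$ and
\begin{equation}\label{split}
(v_{t+1},w_{t+1})=(z_t^{i_t-1},z_t^{i_t}),\qquad l_{t+1}=l_t+(i_t-1)N_{t+1}.
\end{equation}
In words, the decision maker subdivides a chain of links and chance selects one piece for inspection. With $\beta$ the first coordinate of $x_T$, let $C(\omega)$ be given by
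\begin{equation}\label{ineq}
a^{l_T+1}_{k,j}\cdot(v_T,w_T,\beta)\le b^{l_T+1}_{k,j}.
\end{equation}
For fixed $\omega$, the left side is affine in $(x,u)$.

Fix a constant $u$, a history $i_0,\ldots,i_{t-1}$ and decisions $x_0,\ldots,x_{t-1}$ such that $v_t=\gamma(s)$. We claim that there is an adapted continuation satisfying \eqref{ineq} in all scenarios with this history if and only if
\begin{equation}\label{claim}
w_t=\gamma\bigl(\psi_{l_t+N_t}\circ\cdots\circ\psi_{l_t+1}(s)\bigr).
\end{equation}
For $t=T$ this is Lemma~\ref{link}, since $\beta$ may depend on $k$ but not on $j$. Assume the claim at time $t+1$. Applying it to $i_t=1,2,\ldots,\rho_t$, in this order, shows that a choice of $x_t$ can be continued if and only if
\[
z_t^i=\gamma\bigl(\psi_{l_t+iN_{t+1}}\circ\cdots\circ\psi_{l_t+1}(s)\bigr),\qquad i=1,\ldots,\rho_t.
\]
Each equation places the source of the next piece on the parabola, as the induction hypothesis requires. The first $\rho_t-1$ equations can be met by the choice of $x_t$, and the last one is \eqref{claim}. This proves the claim.

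For $t=0$, it says that $\gamma(s)\in\C$ if and only if $s\in S$. If $\varphi$ has class $2N$ on $\reals^2$, then $S=\{s\,|\,\varphi(\gamma(s))<1\}$ is in $\Sigma^0_{2N+1}$, which fails for a suitable $S$.
\end{proof}

Theorems~\ref{thm:ub} and~\ref{thm:lb} prove \eqref{main}. Letting the dimensions vary, they also give an exact description of the traces on the parabola.

\begin{corollary}
A set $S\subset\reals$ equals $\{s\,|\,\gamma(s)\in\C\}$ for some set $\C$ of the form \eqref{c} if and only if $S$ is Borel of finite class.
\end{corollary}

\begin{remark}
The dual expression $\varphi^{**}$ of \cite{pen} is lower semicontinuous. Any function obtained from lower semicontinuous ones by $k$ nested countable suprema, infima or limits has class $k+1$. By Theorem~\ref{thm:lb}, a representation of this kind that is valid for all problems with given dimensions needs $k\ge2N$. In finite dimensions, by contrast, linear constraints always give a closed set of feasible parameters \cite[Theorem~19.3]{roc}.
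\end{remark}

\begin{example}[Scalar decisions]
Two consecutive scalar decisions made with the same information act as one decision in $\reals^2$. For $n_0=\cdots=n_T=1$, Theorem~\ref{thm:lb} with horizon $\lfloor T/2\rfloor$ and Theorem~\ref{thm:ub} give
\[
2^{\lfloor T/2\rfloor+1}<\kappa(1,\ldots,1)\le\kappa_02^T.
\]
For two-dimensional decisions, $2^{T+1}<\kappa(2,\ldots,2)\le\kappa_02^T$.
\end{example}

\section{Examples from mathematical finance}\label{sec:mf}

The market model of \cite[Section~4]{pen}, which extends that of Kabanov~\cite{kab}, has $d$ assets. It is given by $\F_t$-measurable closed convex sets $C_t,D_t\subset\reals^d$ containing the origin. They describe the portfolios available for free and the portfolios that may be held, respectively. The claim processes $u=(u_t)_{t=0}^T$ that can be superhedged at no cost form the set
\[
\C=\{u\,|\,\exists x\in\N:\ x_t-x_{t-1}+u_t\in C_t,\ x_t\in D_t\ \forall t,\ x_T=0\},
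\]
where $x_{-1}=0$. The market is {\em arbitrage-free} if $\C$ contains no nonnegative adapted process other than $0$. When the $C_t$ are cones and $D_t=\reals^d$, a {\em consistent price system} is a martingale $y$ with $y_t\cdot z\le0$ for all $z\in C_t$.

The construction in Theorem~\ref{thm:lb} remembers only the current source and target. It therefore fits into a portfolio whose dimension does not grow with $T$.

\begin{theorem}\label{thm:mf}
Let $T\ge1$. In every market model, $\delta_\C$ has class $\kappa_0(1+\lceil d/2\rceil)^{T-1}$.

Conversely, let $d\ge8$ and $N=(\lfloor d/2\rfloor-2)^{T-1}$, and let $S\subset\reals$ be in $\Pi^0_{2N+1}$. Then there is an arbitrage-free market on a countable probability space, with $D_t=\reals^d$, polyhedral cones $C_t\supset\reals^d_-$ and a strictly positive consistent price system, such that
\[
S=\{s\,|\,(-e(s),0,\ldots,0)\in\C\}
\]
for a quadratic curve $e:\reals\to\reals^d$ of initial endowments. In particular, $\delta_\C$ need not have class $2N$ in such a market.
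\end{theorem}

\begin{proof}
Since $x_T=0$, the first claim is Theorem~\ref{thm:ub} with horizon $T-1$.

For the converse, let $\rho=\lfloor d/2\rfloor-2\ge2$. Take the model of Theorem~\ref{thm:lb} with horizon $T-1$, with $n_t=2\rho-2$ for $t<T-1$ and with $n_{T-1}=1$. Extend its filtration by $\F_T=\F$.

Let $\one=(1,\ldots,1)$ and $Z=\{z\in\reals^d\,|\,\one\cdot z=0\}$. Choose linear coordinates on $Z$ consisting of a scalar $\lambda$ and $\rho+1$ {\em registers} in $\reals^2$. If $d$ is odd, one further coordinate is left over and plays no role. At each time $t\le T-1$, two registers are labeled source and target, starting with the first two. Number the registers at time $t$ by $0,\ldots,\rho$, with the source first, the target last and the others in their natural order. For $t<T-1$, the registers numbered $i_t-1$ and $i_t$ become the source and the target at time $t+1$. The labels at time $t$ are $\F_t$-measurable.

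For $t\le T-1$, let $M_t$ be the subspace of $Z$ on which $\lambda$, the source and the target vanish. For $z\in Z$, let $v$ and $w$ be its source and target under the labels of time $T-1$, and let $\beta$ be the first coordinate of the register then numbered $1$. With $a$ and $b$ the random coefficients in \eqref{ineq}, define
\[
M_T=-\{z\in Z\,|\,a\cdot(v,w,\beta)\le b\lambda\}.
\]
The cones $C_t=M_t+\reals^d_-$ are polyhedral and $\F_t$-measurable. Since $\one\cdot z\le0$ on $C_t$, the constant process $\one$ is a consistent price system. Summing the budget constraints gives $\sum_t\one\cdot u_t\le0$ for every $u\in\C$, so the market is arbitrage-free.

Let $e(s)\in Z$ have $\lambda=1$, first register $\gamma(s)$, second register $\gamma(1)$ and all other coordinates zero. Put $u=(-e(s),0,\ldots,0)$. If $x$ superhedges $u$, the numbers $\one\cdot(x_t-x_{t-1}+u_t)$ are nonpositive and add up to zero, so they all vanish. As $C_t\cap Z=M_t$, superhedging is equivalent to
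\[
x_0\in e(s)+M_0,\qquad x_t\in x_{t-1}+M_t\quad(0<t<T),\qquad-x_{T-1}\in M_T.
\]
Thus $\lambda$ stays equal to $1$ until time $T-1$. At each $t<T$, the investor freely rewrites the $\rho-1$ registers other than the source and the target. The source and the target evolve as in \eqref{split}, and the final condition is \eqref{ineq}. By Theorem~\ref{thm:lb}, $u\in\C$ if and only if $s\in S$.
\end{proof}

The cones above are general polyhedral cones; we do not claim that they are generated by bid-ask matrices. Our last example shows what becomes of \cite[Corollary~10]{pen}, on the closedness of the superhedging cost, without its linearity assumption.

\begin{example}[Superhedging cost in cash]
Add cash as a further asset to the market constructed in Theorem~\ref{thm:mf}. Add also an independent random variable $\nu$ with full support in $\nats$, revealed at time $T$. Define
\[
\hat C_t=\reals_-\times C_t\quad(t<T),\qquad\hat C_T=(\reals_-\times C_T)+\reals_+(-\nu,\one),
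\]
so that the basket $\one$ can be bought at the final date for $\nu$ units of cash. The constant process $(d,\one)$ is a strictly positive consistent price system, and the market remains arbitrage-free.

Suppose that the claim $(-e(s),0,\ldots,0)$ is superhedged with initial cash $\alpha$. Then $\alpha\ge0$, and the position in the original assets satisfies $-x_{T-1}\in C_T+[0,\alpha/\nu]\one$ for every value of $\nu$. Neither $x_{T-1}$ nor the closed cone $C_T$ depends on $\nu$, so $-x_{T-1}\in C_T$. The superhedging cost is therefore $0$ for $s\in S$ and $+\infty$ otherwise. With nine assets, it need not have class $2^T$.
\end{example}

\begin{thebibliography}{99}

\bibitem{bs}
D.~P. Bertsekas and S.~E. Shreve.
\newblock {\em Stochastic Optimal Control: The Discrete Time Case}.
\newblock Academic Press, 1978.

\bibitem{bis}
J.-M. Bismut.
\newblock Int\'egrales convexes et probabilit\'es.
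\newblock {\em J. Math. Anal. Appl.}, 42:639--673, 1973.

\bibitem{bw}
J.~M. Borwein and H.~Wolkowicz.
\newblock Regularizing the abstract convex program.
\newblock {\em J. Math. Anal. Appl.}, 83:495--530, 1981.

\bibitem{gri}
P.~G. Grigoriev.
\newblock On low dimensional case in the fundamental asset pricing theorem with transaction costs.
\newblock {\em Statist. Decisions}, 23:33--48, 2005.

\bibitem{hk}
P.~Holick\'y and T.~Keleti.
\newblock Borel classes of sets of extreme and exposed points in $\reals^n$.
\newblock {\em Proc. Amer. Math. Soc.}, 133:1851--1859, 2005.

\bibitem{jbw}
S.~Jacka, A.~Berkaoui, and J.~Warren.
\newblock No arbitrage and closure results for trading cones with transaction costs.
\newblock {\em Finance Stoch.}, 12:583--600, 2008.

\bibitem{kab}
Yu.~M. Kabanov.
\newblock Hedging and liquidation under transaction costs in currency markets.
\newblock {\em Finance Stoch.}, 3:237--248, 1999.

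\bibitem{kec}
A.~S. Kechris.
\newblock {\em Classical Descriptive Set Theory}.
\newblock Springer, 1995.

\bibitem{pen}
T.~Pennanen.
\newblock Convex duality in stochastic programming and mathematical finance.
\newblock arXiv:1006.4083, 2010.

\bibitem{pp12}
T.~Pennanen and A.-P. Perkki\"o.
\newblock Stochastic programs without duality gaps.
\newblock {\em Math. Program.}, 136:91--110, 2012.

\bibitem{pp22}
T.~Pennanen and A.-P. Perkki\"o.
\newblock Dynamic programming in convex stochastic optimization.
\newblock arXiv:2203.17107, 2022.

\bibitem{per}
A.-P. Perkki\"o.
\newblock Stochastic programs without duality gaps for objectives without a lower bound.
\newblock arXiv:1408.5270, 2014.

\bibitem{roc}
R.~T. Rockafellar.
\newblock {\em Convex Analysis}.
\newblock Princeton University Press, 1970.

\bibitem{rw}
R.~T. Rockafellar and R.~J.-B. Wets.
\newblock {\em Variational Analysis}.
\newblock Springer, 1998.

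\bibitem{sav}
W.~J. Savitch.
\newblock Relationships between nondeterministic and deterministic tape complexities.
\newblock {\em J. Comput. System Sci.}, 4:177--192, 1970.

\bibitem{sch}
W.~Schachermayer.
\newblock The fundamental theorem of asset pricing under proportional transaction costs in finite discrete time.
\newblock {\em Math. Finance}, 14:19--48, 2004.

\bibitem{sm}
L.~J. Stockmeyer and A.~R. Meyer.
\newblock Word problems requiring exponential time.
\newblock In {\em Proceedings of the Fifth Annual ACM Symposium on Theory of Computing}, pages 1--9, 1973.

\end{thebibliography}

\end{document}
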